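# On the Power of Repeated Queries in Minimizing Noisy Finite Sums Without Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental methods minimize a smooth $\mu$-strongly convex average of $n$ functions from gradients with noise variance $\sigma^2$ at a statistical cost of $O(\sigma^2/\mu\epsilon)$, however different the functions are. To do so, they use the index of each sampled function. We study the case where the index is hidden and each sampled function may be queried $B$ times, with independent noise. For $B\ge2$, the minimax number of samples is

$$
\tilde\Theta\Big(n^2\Big(1+\frac{\sigma^2}{B\mu\epsilon}\Big)^{\alpha}\Big),
\qquad
\alpha=\begin{cases}\dfrac{2\lceil B/2\rceil}{2\lceil B/2\rceil-1},&B\le n,\\[2mm] 1,&B>n,\end{cases}
$$

whenever the condition number does not exceed this quantity. Multi-query oracles therefore form an infinite hierarchy. The dependence on the accuracy is $\epsilon^{-2}$ with one or two queries, $\epsilon^{-4/3}$ with three or four, $\epsilon^{-6/5}$ with five or six, and so on. The exponent of incremental methods returns exactly at $B=n+1$. The lower bounds hold for all randomized algorithms on one-dimensional quadratics, and the upper bounds are dimension-free.

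## 1 Introduction

We consider the problem

$$
\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}
$$

where the $f_i$ are $L$-smooth and $\mu$-strongly convex, and their gradients are observed with noise of variance $\sigma^2$. Such noise arises when $f_i$ is the loss of a randomly augmented training example, or the objective of a client that samples from its own data.

Variance-reduced methods solve (1) at a cost that does not depend on how far apart the individual gradients are [JZ13, BM17, KM20]. They need to know which function each gradient came from. Arjevani [Arj17] showed that hiding this index forces $\Omega(n^2)$ oracle calls. Arjevani, Daniely, Jegelka and Lin [ADJL20] showed that, for exact gradients, $\tilde O(n^2+n\sqrt{L/\mu})$ calls suffice. Their method counts how often each gradient appears and rounds the frequencies to multiples of $1/n$. It queries each sampled function at $B=2$ points, and they close by asking how much is lost when $B=1$.

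Without indices, the only way to be sure that two noisy gradients come from the same function is to obtain them in the same call. This makes $B$ the natural substitute for the index. *How many queries per sample does it take to replace the index?*

Experience suggests that two should be enough. In zeroth-order convex optimization [DJWW15] and in nonconvex optimization with smooth samples [ACD+23], two queries give the same exponent as any larger constant. We show that here the answer is $n+1$, and we determine the exponent for every smaller value of $B$.

| Queries per sample | $1,2$ | $3,4$ | $5,6$ | $2h-1,\ 2h$ | more than $n$ |
|---|---|---|---|---|---|
| Dependence on $\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-6/5}$ | $\epsilon^{-2h/(2h-1)}$ | $\epsilon^{-1}$ |

All columns but the last assume $B\le n$. The hierarchy needs both noise and hidden indices. With indices the exponent is always one, and without noise convergence is exponential.

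**Lower bounds.** We construct $B$ nearly deterministic coins whose total bias can be changed without changing the probability of any non-constant sequence of $B$ tosses of a random coin. The biases move along the weights of a quadrature rule. A chain of such groups of coins gives two finite sums that have different minimizers and nearly identical oracles.

**Upper bounds.** Noisy gradients need not repeat, so their frequencies cannot be counted. We round the empirical distribution function instead, and only where it is already close to a multiple of $1/n$. Applied to the median of the answers in a call, this is optimal for $B\le n$. At $B=n+1$, an interpolation identity removes the remaining bias.

Our contributions are the following.

- We determine the complexity in $n,B,\sigma,\mu$ and $\epsilon$ simultaneously, up to logarithmic factors (Theorem 2). For $B\ge2$, the bounds match at every accuracy if $L/\mu\le n^2$. If $\sigma>0$, they match at all small accuracies for any $L/\mu$.
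- We show that, for $B\le n$, each odd query improves the exponent and no even query does.
- We show that hiding the index multiplies the noise term by $\tilde\Omega(n^2)$ for every $B$, even when the noise is Gaussian.
- We extend the bounds to convex functions and to bounded heterogeneity. In the latter case, the better of our method and SGD has optimal statistical cost.

Section 2 defines the model. Section 3 reviews existing approaches and states the lower bounds. Section 4 develops the estimators, and Section 5 turns them into optimization methods. Deferred proofs are in Section 7.

## 2 Setup

**Function classes.** Throughout, $n\ge2$, and each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $w^*$ for the minimizer of $F$ and $\mathcal E(w)=F(w)-F(w^*)$. The initial point satisfies $\mathcal E(w_0)\le\Delta$, and $0<\epsilon\le\Delta/5$. As in [ADJL20], no bound is placed on the *heterogeneity* $\frac1n\sum_i\|\nabla f_i(w^*)\|^2$, except in Corollary 8.

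**Oracle class.** An instance also specifies, for each $i$ and $w$, a distribution $P_{i,w}$ on $\mathbb R^d$ with mean $\nabla f_i(w)$, such that

$$
\frac1n\sum_{i=1}^n\mathbb E_{X\sim P_{i,w}}\|X-\nabla f_i(w)\|^2\le\sigma^2\qquad\text{for all }w.
$$

In one *call*, the oracle draws a fresh index $I\sim\mathrm{Unif}([n])$ and keeps it hidden. It then answers $B$ *queries* $w_1,\dots,w_B$ with fresh draws from $P_{I,w_1},\dots,P_{I,w_B}$. Our lower bounds allow each query to depend on earlier answers in the same call. Our algorithms do not need this freedom. For $\sigma=0$, the answers are the gradients returned by the stochastic first-order oracle of [ADJL20].

**Minimax oracle complexity.** Let $\mathfrak M_B(\epsilon)$ be the least number of calls with which a randomized algorithm finds a point satisfying $\mathcal E(w)\le\epsilon$ with probability at least $7/8$, on every instance in every dimension. The algorithm knows $n,L,\mu,\sigma$ and $\Delta$. Put

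$$
\kappa=\frac L\mu,\qquad S=\frac{\sigma^2}{\mu\epsilon},\qquad h=\Big\lceil\frac B2\Big\rceil,\qquad
\alpha=\begin{cases}\frac{2h}{2h-1},&B\le n,\\ 1,&B>n,\end{cases}
$$

and

$$
G=G(S)=n^2(1+S/B)^\alpha .
$$

The symbols $c$, $C$, $O$ and $\Omega$ involve only universal constants. A tilde hides fixed powers of logarithms of $n$, $\kappa$, $2+S$ and $\Delta/\epsilon$.

We use the Hellinger distance $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. It is at least the total variation distance. Its square is at most the $\chi^2$-divergence and is subadditive over products.

**Known bounds.** The following results serve only for comparison.

**Fact 1.**

- If the algorithm chooses the index and every answer has variance at most $\sigma^2$, then $O((n+\sqrt{n\kappa})\log(\Delta/\epsilon)+S)$ gradients suffice [KM20].
- If the index is hidden and $\sigma=0$, then $\Omega(n^2)$ calls are necessary [Arj17]. Moreover, $\tilde O(n^2+n\sqrt\kappa)$ calls suffice for $B\ge2$, and $\tilde O(n^2\sqrt\kappa)$ suffice for $B=1$ [ADJL20].

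## 3 Approaches for Minimizing Noisy Finite Sums

SGD needs no indices. If the heterogeneity is at most $\tau^2$, then SGD with the average of the $B$ answers uses

$$
\tilde O\Big(\kappa+\frac SB+\frac{\tau^2}{\mu\epsilon}\Big)\tag{2}
$$

calls [Sti19]. The purpose of variance reduction is to remove the last term. S-MISO [BM17], the methods of [KM20], and SCAFFOLD [KKM+20] do so by keeping information attached to each index. This resembles post-stratification in survey sampling [HS79], which also needs labels. The estimator of [ADJL20] needs no labels, but it relies on exact equality between gradients.

Another approach is to learn the individual distributions from the calls. Mixtures observed through groups of samples are well studied [RSS14, TKV17, VS19]. Identifying $n$ arbitrary components with arbitrary weights takes groups of size $2n-1$. Our task is different: the overall mean is identifiable from groups of size one, and the difficulty is to estimate it with an error that does not grow with the distances between the components.

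The next theorem limits every approach.

**Theorem 1.** *The following bounds hold already for one-dimensional quadratics with condition number one.*

*(a) If $2\le B\le n$ and $S\ge S_B:=1440B^3(16B^2)^{2h-1}$, then*

$$
\mathfrak M_B(\epsilon)\ge\frac{n^2}{48}\Big(\frac{S}{1440B^3}\Big)^\alpha .
$$

*(b) For every $B$, even with additive Gaussian noise of known variance,*

$$
\mathfrak M_B(\epsilon)=\Omega\Big(n^2+\frac{n^2S}{B\log n}\Big).
$$

*Consequently, $\mathfrak M_B(\epsilon)=\tilde\Omega(G)$ for all $n\ge2$, $B\ge1$ and $S\ge0$.*

The proof is in Section 7.1. Moment matching and quadrature are standard tools for mixture lower bounds (see [RSS14, WY20]). Here the weights must stay equal and all components must stay nearly deterministic. We also need the moments to *differ*, all by the same amount. The following lemma provides this.

**Lemma 1.** *Let $B\ge2$ and $0<\rho\le1/(2B^2)$. There is a path $x(\theta)\in[0,1]^B$, defined for $0\le\theta\le(\rho/8)^h$, such that every polynomial $q$ of degree at most $B$ satisfies*

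$$
\sum_{j=1}^Bq(x_j(\theta))-\sum_{j=1}^Bq(x_j(0))=\theta\,\big(q(1)-q(0)\big).\tag{3}
$$

*The first $h$ coordinates stay within $\frac54h\rho$ of $0$, and the others stay within $\frac54h\rho$ of $1$.*

**Proof.** Start from the nodes $\rho,2\rho,\dots,h\rho$ and $1-\rho,\dots,1-(B-h)\rho$. Let them follow

$$
\frac{dx_j}{d\theta}=\int_0^1\prod_{k\ne j}\frac{t-x_k}{x_j-x_k}\,dt .
$$

Consider the box in which every node is within $\rho/4$ of its starting point. In this box, nodes on the same side are at least $\rho/2$ apart. Nodes on opposite sides are at least $1/2$ apart, since $\frac54h\rho\le\frac14$. The vector field is therefore smooth there, and each coordinate is at most $(2/\rho)^{h-1}2^h$ in absolute value. The solution remains in the box until time $\rho^h/2^{2h+1}\ge(\rho/8)^h$.

Since $\deg q'\le B-1$, Lagrange interpolation gives

$$
\frac d{d\theta}\sum_jq(x_j)=\int_0^1\sum_jq'(x_j)\prod_{k\ne j}\frac{t-x_k}{x_j-x_k}\,dt=\int_0^1q'(t)\,dt .
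$$

Integrating in $\theta$ proves (3). ∎

Regard the $x_j$ as biases of coins. A sequence of $B$ tosses with $u$ heads has probability $q(x)=x^u(1-x)^{B-u}$. Unless the sequence is constant, $q$ vanishes at both endpoints. Thus the total bias grows by $\theta$, while the sequences that contain a disagreement carry no information about $\theta$.

The range of $\theta$ is governed by the larger of the two groups of nodes, which has $\lceil B/2\rceil$ members. This is why the exponent changes only at odd $B$.

## 4 Quantized Estimators for Noisy Answers

We begin in one dimension. A *scalar instance* consists of distributions $P_1,\dots,P_n$ on $\mathbb R$ with means $a_i$ and variances $s_i^2$. A call returns independent draws $X^1,\dots,X^b$ from $P_I$, where $I$ is hidden and uniform. Put

$$
\bar a=\frac1n\sum_ia_i,\qquad s^2=\frac1n\sum_is_i^2 .
$$

An estimator is *$\beta$-accurate* if, on every scalar instance, it is within $\beta s$ of $\bar a$ with probability at least $3/4$. It is not told $s$.

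For $x\in[0,1]^n$, define

$$
N(x)=\sum_ix_i,\qquad k(x)=\#\{i:x_i>\tfrac12\},\qquad \ell(x)=\sum_i\min\{x_i,1-x_i\}.
$$

Then $|N(x)-k(x)|\le\ell(x)$. If $Y$ is an integrable statistic of a call and $x_i(t)=\mathbb P(Y>t\mid I=i)$, then

$$
\mathbb EY=\int_{\mathbb R}\Big(\frac{N(x(t))}n-\mathbb 1_{t<0}\Big)dt.\tag{4}
$$

When $t$ is far from every $a_i$, the number $N(x(t))$ is almost an integer for the statistics we use. Rounding it removes the sampling error on these arbitrarily long stretches of the line.

**Lemma 2.** *Let $b=2g-1$ and $0<\beta\le1$. There is a $\beta$-accurate estimator that uses $O(n^2\beta^{-4g/(2g-1)})$ calls.*

**Proof.** Let $Y$ be the median of the answers in a call. We estimate the two terms of $\bar a=\mathbb E(X^1-Y)+\mathbb EY$ from $m$ calls, where

$$
\gamma=(\beta/48)^{2g/(2g-1)},\qquad m=\lceil2n^2/\gamma^2\rceil .
$$

*The first term.* At least $g$ answers are at least as far from $a_I$ as $Y$ is. Hence $(Y-a_I)^2\le\frac1g\sum_j(X^j-a_I)^2$, which gives $\mathbb E(X^1-Y)^2\le6s^2$. By Chebyshev's inequality, the empirical mean of $X^1-Y$ has error at most $\beta s/2$ with probability at least $7/8$.

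*The second term.* Let $\hat N(t)$ be $n$ times the fraction of calls with $Y>t$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90],

$$
\sup_t|\hat N(t)-N(x(t))|\le\gamma
$$

with probability at least $1-2e^{-2m\gamma^2/n^2}\ge7/8$. Assume this event.

If $\hat N(t)$ is within $2\gamma$ of an integer, let $\tilde N(t)$ be that integer. Otherwise let $\tilde N(t)=\hat N(t)$. The error of $\tilde N(t)$ is always at most $3\gamma$. If $\ell(x(t))\le\gamma$, then $\tilde N(t)=k(x(t))$ and the error is at most $\ell(x(t))$. Therefore

$$
|\tilde N(t)-N(x(t))|\le3\min\{\gamma,\ell(x(t))\}\le3\sum_i\min\{\gamma,x_i(t),1-x_i(t)\}.
$$

For the median to fall on the far side of $t$ from $a_i$, at least $g$ answers must do so. Chebyshev's inequality and independence give

$$
\min\{x_i(t),1-x_i(t)\}\le\binom bg\Big(\frac{s_i}{|t-a_i|}\Big)^{2g}\le\Big(\frac{2s_i}{|t-a_i|}\Big)^{2g}.
$$

Splitting the integral at $|u|=2s_i\gamma^{-1/(2g)}$ shows that

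$$
\int_{\mathbb R}\min\{\gamma,(2s_i/|u|)^{2g}\}\,du\le8s_i\gamma^{1-1/(2g)}.
$$

Substituting $\tilde N$ into (4) thus estimates $\mathbb EY$ within $24s\gamma^{1-1/(2g)}=\beta s/2$. ∎

To go further, we use the whole pattern of disagreements within a call. Let $b=n+1$, and define a probability vector $\pi(x)$ by

$$
\pi_u(x)=\frac1n\sum_i\binom bux_i^u(1-x_i)^{b-u},\qquad u=0,\dots,b.
$$

The next lemma shows that the construction of Lemma 1 is impossible when there are fewer coins than tosses. Its proof is in Section 7.2.

**Lemma 3.** *Let $x,x'\in[0,1]^n$ satisfy $\ell(x')\le\ell(x)$ and $H:=d_H(\pi(x),\pi(x'))\le1/(4n)$. Then*

$$
|N(x)-N(x')|\le\min\big\{2\ell(x),\ 5n^2H\sqrt{\ell(x)}\big\}.
$$

**Lemma 4.** *Let $b=n+1$ and $0<\beta\le1$. There is a $\beta$-accurate estimator that uses $O(n^5\beta^{-2}\log^3(n/\beta))$ calls.*

**Proof.** Take $Y=X^1$ in (4). Among $m$ calls, let $\hat\pi_u(t)$ be the fraction in which exactly $u$ answers exceed $t$. Its expectation is $\pi_u(x(t))$.

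We use the relative Vapnik–Chervonenkis inequality [BBL05, Section 5.1]. For a class of events with growth function $\Gamma$, with probability at least $1-\delta$, the empirical and true probabilities of every event satisfy

$$
|\sqrt{\hat p}-\sqrt p|\le2\sqrt{\log(8\Gamma(2m)/\delta)/m}.
$$

Our events have $\Gamma(2m)\le(b+1)(2mb+1)$. So, with probability at least $3/4$,

$$
\sup_t d_H\big(\hat\pi(t),\pi(x(t))\big)\le\xi:=C\sqrt{n\log(nm)/m}.\tag{5}
$$

Let $\hat x(t)$ minimize $\ell$ over the compact set $\{x:d_H(\hat\pi(t),\pi(x))\le\xi\}$. Break ties by a fixed rule, so that $\hat x$ is piecewise constant. Substitute $N(\hat x(t))$ into (4), and return zero if the result is undefined.

Put $\gamma=5n^2\xi$, and take $m$ large enough that $\gamma\le1$. On the event (5), the vector $x(t)$ is feasible, so $\ell(\hat x(t))\le\ell(x(t))$. Lemma 3 applies with $H\le2\xi\le1/(4n)$ and gives

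$$
|N(\hat x(t))-N(x(t))|\le2\phi(\ell(x(t))),\qquad \phi(z)=\min\{z,\gamma\sqrt z\}.
$$

The function $\phi$ is increasing and subadditive. By Chebyshev's inequality, the estimation error is at most

$$
\frac2n\sum_i\int_{\mathbb R}\phi\big(\min\{1,s_i^2/u^2\}\big)\,du\le4s\gamma\big(2+\log(1/\gamma)\big).
$$

This is at most $\beta s$ for the stated number of calls. ∎

We need Lemma 4 only when $n$ is at most logarithmic in $S$, so its power of $n$ affects only logarithmic factors. In Section 7.3 we apply the scalar estimators coordinatewise, on a subspace of dimension $O(n\log n)$, and obtain the following.

**Lemma 5.** *Let $w\in\mathbb R^d$, $\nu>0$ and $0<\delta\le1/2$. One can estimate $\nabla F(w)$ within $\nu$, with probability at least $1-\delta$, using*

$$
\tilde O\big(G(\sigma^2/\nu^2)\big)\log(1/\delta)
$$

*calls. The hidden logarithms depend only on $n$ and $2+\sigma^2/\nu^2$. If $B\le n$, then $O(n^2(1+\sigma^2/\nu^2)^\alpha\log n\log(1/\delta))$ calls also suffice.*

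## 5 Application to Stochastic Oracles

**Variance reduction.** Following [ADJL20], we use our estimator for the reference gradient of SVRG [JZ13]. Since the estimate is no longer exact, its accuracy and the step size change from one epoch to the next.

> **Algorithm 1** (for $B\ge2$). Set $y_0=w_0$ and $K=\lceil\log_2(32\Delta/\epsilon)\rceil$. For $k=1,\dots,K$:
>
> 1. Set $D_k=2^{-k}\Delta$, $\ \eta_k=\min\{\frac1{64L},\frac{BD_k}{24\sigma^2}\}$ and $T_k=\lceil16/(\mu\eta_k)\rceil$.
> 2. Compute an estimate $\hat g_k$ of $\nabla F(y_{k-1})$ by Lemma 5, with $\nu^2=\mu D_k/8$ and $\delta=\frac1{32(K-k+1)^2}$.
> 3. Set $z_0=y_{k-1}$. For $t=0,\dots,T_k-1$, make one call with $\lfloor B/2\rfloor$ queries at each of $z_t$ and $y_{k-1}$. Let $U_t$ and $V_t$ be the two average answers, and set $z_{t+1}=z_t-\eta_k(U_t-V_t+\hat g_k)$.
> 4. Let $y_k$ be the average of $z_0,\dots,z_{T_k-1}$.
>
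> Return $y_K$.

**Lemma 6.** *Algorithm 1 returns an $\epsilon$-optimal point with probability at least $9/10$, using $\tilde O(G+\kappa)$ calls. If $B\le n$, it can also be run with*

$$
O\big(n^2S^\alpha\log n+(n^2\log n\log K+\kappa)K\big)
$$

*calls.*

**Proof.** Fix an epoch and drop its index. Write $y$ for its reference point, $e=\hat g-\nabla F(y)$, and $v_t=U_t-V_t+\hat g$. Conditionally on the past, $v_t$ has mean $\nabla F(z_t)+e$. The variance bound of [JZ13] states that

$$
\mathbb E\|\nabla f_I(z)-\nabla f_I(y)+\nabla F(y)\|^2\le4L(\mathcal E(z)+\mathcal E(y)).
$$

The noise is centered given $I$, and $\lfloor B/2\rfloor\ge B/3$. Hence

$$
\mathbb E\|v_t\|^2\le8L(\mathcal E(z_t)+\mathcal E(y))+2\|e\|^2+6\sigma^2/B .
$$

Strong convexity and Young's inequality give

$$
\langle\nabla F(z_t)+e,\,z_t-w^*\rangle\ge\mathcal E(z_t)-\|e\|^2/(2\mu).
$$

Expanding $\|z_{t+1}-w^*\|^2$ and using $8L\eta\le1$, we obtain

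$$
\mathcal E(z_t)\le\frac{\|z_t-w^*\|^2-\mathbb E\|z_{t+1}-w^*\|^2}{\eta}+8L\eta\,\mathcal E(y)+\frac{2\|e\|^2}\mu+\frac{6\eta\sigma^2}B .
$$

Average over $t$, and use convexity and $\|y-w^*\|^2\le2\mathcal E(y)/\mu$. If $\|e\|^2\le\mu D_k/8$, then

$$
\mathbb E[\mathcal E(y_k)\mid y_{k-1},\hat g_k]\le\tfrac14\mathcal E(y_{k-1})+\tfrac12D_k .
$$

Let $E_k$ be the event that the first $k$ estimates meet their accuracy targets. By induction, $\mathbb E[\mathcal E(y_k)\mathbb 1_{E_k}]\le D_k$. Since $D_K\le\epsilon/32$, Markov's inequality bounds the total failure probability by $\frac1{32}(1+\pi^2/6)<\frac1{10}$.

Finally, $\sigma^2/(\mu D_k)\le64\cdot2^{k-K}S$. The inner loops therefore use $O(\kappa K+S/B)$ calls. Summing either bound of Lemma 5 over the epochs proves the corresponding claim. ∎

**Acceleration.** For ill-conditioned problems we add an outer proximal loop, in the spirit of Catalyst [LMH15]. This gives the main result.

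**Theorem 2.** *For all $n\ge2$, $B\ge2$ and $\sigma\ge0$,*

$$
\tilde\Omega(G)\le\mathfrak M_B(\epsilon)\le\tilde O\big(G+\sqrt{G\kappa}\big).
$$

*In particular, $\mathfrak M_B(\epsilon)=\tilde\Theta(G)$ whenever $\kappa\le G$. For $B=1$,*

$$
\tilde\Omega(G)\le\mathfrak M_1(\epsilon)\le\tilde O(G\sqrt\kappa).
$$

*If $2\le B\le n$, $\sigma>0$, and all other parameters are fixed, then $\mathfrak M_B(\epsilon)$ has exact order $\epsilon^{-\alpha}$ as $\epsilon\to0$.*

**Proof.** The lower bounds are Theorem 1. The last claim follows from Theorem 1(a) and the second bound of Lemma 6. Lemma 6 also covers the case $B\ge2$, $\kappa\le G$.

For the remaining cases we use a result of d'Aspremont [dA08]. On a ball of radius $r$, an accelerated method with gradient errors at most $\nu$ minimizes a $\lambda$-smooth convex function to accuracy $O(\lambda r^2/t^2+\nu r)$ in $t$ steps.

Suppose the function is also $\mu/2$-strongly convex, its minimizer lies in the ball, $\nu=c\sqrt{\mu\epsilon}$, and $r\ge\sqrt{\epsilon/\mu}$. Then $O(\sqrt{\lambda/\mu})$ steps give accuracy $\mu r^2/16$, and hence distance at most $r/2$ to the minimizer. Start at $r=\sqrt{2\Delta/\mu}$ and restart with halved radii. After the first run with $r\le2\sqrt{\epsilon/\mu}$, the point is $\epsilon/4$-optimal. This takes $\tilde O(\sqrt{\lambda/\mu})$ gradient estimates, all at points within $2\sqrt{2\Delta/\mu}$ of the minimizer.

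For $B=1$, apply this scheme to $F$ with $\lambda=L$, using Lemma 5 and a union bound.

For $B\ge2$ and $\kappa>G$, put $\lambda=L/G>\mu$ and apply it to

$$
F_\lambda(y)=\min_w\Big\{F(w)+\frac\lambda2\|w-y\|^2\Big\}.
$$

This function is $\lambda$-smooth and $\mu/2$-strongly convex, with the same minimizer and minimum as $F$. Its gradient is $\lambda(y-w_y)$, where $w_y$ solves the inner problem.

The inner problem is a noisy finite sum with condition number at most $G+1$, and its initial gap at $y$ is at most $4\kappa\Delta$. At accuracy $\epsilon'=\nu^2/(18\lambda)$, its noise parameter is $O(S)$. Lemma 6 therefore solves it to accuracy $\epsilon'$ with $\tilde O(G)$ calls. The solution gives $\nabla F_\lambda(y)$ within $\nu/3$, with probability at least $9/10$.

By the majority rule of Section 7.3, logarithmically many repetitions make all gradient estimates $\nu$-accurate, except with total probability $1/40$. One last inner solve at the final point $y$ gives $F(w)\le F_\lambda(y)+\epsilon'\le F(w^*)+\epsilon$, with probability at least $9/10$. The failure probability is at most $1/8$, and the total cost is $\tilde O(G\sqrt{\lambda/\mu})=\tilde O(\sqrt{G\kappa})$. ∎

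At $\sigma=0$ we have $G=n^2$, and Theorem 2 gives the upper bounds of [ADJL20] up to logarithmic factors.

**Corollary 7.** *Suppose the $f_i$ are only convex and $L$-smooth, $\|w_0-w^*\|\le R$ for a known $R$, and $\epsilon\le LR^2/10$. Then the displayed bounds of Theorem 2 hold with $S=\sigma^2R^2/\epsilon^2$ and $\kappa=LR^2/\epsilon$.*

**Proof.** For the upper bounds, add $\frac\epsilon{2R^2}\|w-w_0\|^2$ to each function and solve to accuracy $\epsilon/2$, with $\Delta=LR^2/2$. For the lower bounds, use the instances of Section 7.1 with $\mu=9\epsilon/R^2$. Their minimizers are within $3\sqrt{\epsilon/\mu}=R$ of $w_0$. ∎

**Bounded heterogeneity.** On any one instance, SGD eventually has complexity of order $1/\epsilon$, with a constant that depends on the heterogeneity. The next result, proved in Section 7.4, says when that constant can be improved without indices.

**Corollary 8.** *Let $B\ge2$, and restrict the class to heterogeneity at most a known $\tau^2$. Put*

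$$
G_\tau=1+\frac SB+\min\Big\{\frac{\tau^2}{\mu\epsilon},\,G\Big\}.
$$

*Then the minimax complexity is at least $\tilde\Omega(G_\tau)$ and at most $\tilde O(G_\tau+\kappa)$.*

## 6 Discussion and Future Work

Repeated queries replace the index only in part. They restore the exponent of incremental methods at $B=n+1$, and at a given accuracy about $\log S$ queries per call already make the loss in the exponent harmless. They never remove the factor $n^2$ in the worst case: the total query budget $B\,\mathfrak M_B(\epsilon)$ is always $\tilde\Omega(n^2S)$. Because the lower bounds allow adaptive queries, they also apply to anonymous, stateless clients that are sampled with replacement and take $B$ local stochastic gradient steps.

The gains require independent noise within a call. If all answers share one perturbation, then a call to our hard instances reveals a single draw, and the lower bound for $B=1$ applies.

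Our bounds do not match when $\kappa$ is much larger than $G$, and for $B=1$ they differ by a factor of $\sqrt\kappa$. The estimator of Lemma 2 needs only sorting, but that of Lemma 4 solves a nonconvex problem in $n$ variables. We leave these gaps open, together with the case where the noise is bounded only at the minimizer.

## 7 Supplementary Material

### 7.1 Proof of Theorem 1

**Reduction to testing.** Put $\nu=\sqrt{\mu\epsilon}$. Take two scalar instances whose variances are at most $\sigma^2$ and whose overall means differ by exactly $3\nu$. Let $Q$ and $Q'$ be the distributions of $(X^1,\dots,X^B)$ in one call. We claim that

$$
\mathfrak M_B(\epsilon)\ge\frac1{2\,d_H^2(Q,Q')}.\tag{6}
$$

Translate both instances by the same amount, so that the first has overall mean zero. Let $w_0=0$ and $f_i(w)=\frac\mu2w^2-a_iw$. Answer the $j$th query $w_j$ of a call with $\mu w_j-X^j$. Then

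$$
\mathcal E(w)=(\mu w-\bar a)^2/(2\mu).
$$

The initial gap is at most $4.5\epsilon\le\Delta$. Since $3>2\sqrt2$, no point is $\epsilon$-optimal for both instances.

Any algorithm with $T$ calls can be simulated from $T$ independent tuples, even if its queries are adaptive. If it succeeds with probability $7/8$ on both instances, then

$$
\tfrac34\le\mathrm{TV}(Q^{\otimes T},Q'^{\otimes T})\le\sqrt T\,d_H(Q,Q').
$$

This proves (6).

We will use the tent function

$$
\psi_J(u)=\frac2{J+1}\max\{0,\min\{u,J+1-u\}\}.
$$

It takes values in $[0,1]$, is $\frac2{J+1}$-Lipschitz, and satisfies $\sum_{r=1}^J\psi_J(r)\ge J/2$.

**Part (a).** Set

$$
\theta=(1440B^3/S)^{\alpha/2},\qquad \rho=8\theta^{1/h},\qquad J=\lfloor n/B\rfloor .
$$

The assumption $S\ge S_B$ gives $\rho\le1/(2B^2)$, so the path of Lemma 1 is defined on $[0,\theta]$.

Form $J$ blocks of $B$ components. The $j$th component of block $r$ is the distribution of

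$$
A\big(r-1+\mathrm{Bernoulli}(x_j(\theta_r))\big).
$$

Any remaining components are point masses at zero. In the first instance, every $\theta_r$ is zero. In the second, $\theta_r=\theta\psi_J(r)$.

By (3) with $q(x)=x$, the overall means differ by $\frac An\sum_r\theta_r\ge A\theta/(4B)$. Choose $A$ to make this difference $3\nu$, so that $A\le12B\nu/\theta$. Since $2-1/h=2/\alpha$, every variance is at most

$$
\tfrac54h\rho A^2\le1440B^3\nu^2\theta^{-2/\alpha}=\sigma^2 .
$$

Now apply (3) with $q(x)=x^u(1-x)^{B-u}$. It shows that $Q$ and $Q'$ agree on every non-constant tuple. On the tuple $(Ar,\dots,Ar)$, for $0\le r\le J$, they differ by $(\theta_r-\theta_{r+1})/n$, where $\theta_0=\theta_{J+1}=0$.

At least $\lfloor B/2\rfloor\ge B/3$ components produce this tuple with probability at least $1-\frac54Bh\rho\ge\frac12$. Its $Q$-probability is therefore at least $B/(6n)$. Since $B(J+1)>n$,

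$$
d_H^2(Q,Q')\le\chi^2(Q'\|Q)\le(J+1)\cdot\frac{4\theta^2}{n^2(J+1)^2}\cdot\frac{6n}B\le\frac{24\theta^2}{n^2}.
$$

Part (a) follows from (6).

**Part (b), first term.** We use the biased coin of [Arj17]. For an integer $1\le k\le\lceil n/2\rceil$, let each component be a point mass at $0$ or at $3n\nu/k$. The number of nonzero components is $\lfloor n/2\rfloor$ in one instance and $\lfloor n/2\rfloor+k$ in the other. Then $\chi^2(Q'\|Q)\le9k^2/(2n^2)$, so

$$
\mathfrak M_B(\epsilon)\ge n^2/(9k^2).\tag{7}
$$

Take $k=1$. This also proves all of (b) when $S/B<36$.

**Part (b), second term.** Assume $S/B\ge36$, and let all components be Gaussian with variance $\sigma^2$. The average of the $B$ answers is a sufficient statistic. We measure it in units of $\sigma/\sqrt B$.

Let $\varphi$ be the standard normal density, $\rho=1/\sqrt{\log(en)}$, and $\psi=\psi_n$. Note that $1/n\le\rho\le1$. Choose the means so that the average has density

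$$
p(y)=\frac1n\sum_{j=1}^n\varphi(y-j\rho)\qquad\text{or}\qquad p'(y)=\frac1n\sum_{j=1}^n\varphi(y-j\rho-\theta\psi(j)).
$$

In the original units, the overall means differ by $3\nu$ for some $\theta\le6\sqrt{B/S}\le1$.

Since $\psi$ vanishes at all integers outside $[n]$,

$$
n(p'(y)-p(y))=\sum_{j\in\mathbb Z}\big[\varphi(y-j\rho-\theta\psi(j))-\varphi(y-j\rho)\big].
$$

Replacing $\psi(j)$ by $\psi(y/\rho)$ changes this sum by at most

$$
\frac{2\theta}{n\rho}\sum_{j\in\mathbb Z}|y-j\rho|\max_{|v|\le1}|\varphi'(y-j\rho-v)|\le\frac{C\theta}{n\rho^2}.
$$

After the replacement, the sum equals $\Phi(y-\theta\psi(y/\rho))-\Phi(y)$, where $\Phi(y)=\sum_{j\in\mathbb Z}\varphi(y-j\rho)$. Poisson summation gives

$$
|\Phi'|\le\frac{4\pi}{\rho^2}\sum_{k\ge1}ke^{-2\pi^2k^2/\rho^2}\le\frac C{n\rho^2}.
$$

Thus $|p'-p|\le C\theta/(n\rho)^2$ everywhere.

Every $y\in[0,(n+1)\rho]$ is within distance $2$ of at least $1/\rho$ of the points $\rho,\dots,n\rho$. Hence $p(y)\ge c/(n\rho)$ on this interval. Using $(\sqrt{p'}-\sqrt p)^2\le(p'-p)^2/p$, its contribution to $d_H^2(p,p')$ is at most $C\theta^2/(n\rho)^2$.

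For the tails, joint convexity of $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ and the mean value theorem give

$$
\big(\sqrt{p'(y)}-\sqrt{p(y)}\big)^2\le\frac{C\theta^2}n\sum_{j=1}^n\psi(j)^2e^{-|y-j\rho|}.
$$

Since $\psi(j)\le2j/n$, the integral over $y<0$ is at most

$$
\frac{C\theta^2}{n^3}\sum_{j\ge1}j^2e^{-j\rho}\le\frac{C\theta^2}{(n\rho)^3}.
$$

The right tail is bounded in the same way. Altogether,

$$
d_H^2(Q,Q')\le\frac{C\theta^2}{(n\rho)^2}\le\frac{CB\log n}{n^2S},
$$

and (6) proves (b).

**The combined bound.** If $B>n$, part (b) is already $\tilde\Omega(G)$. Suppose $2\le B\le n$, so that $\alpha-1=1/(2h-1)$.

- If $B\ge\log(e+S)$, then $(1+S/B)^{\alpha-1}\le e^2$, and (b) suffices.
- If $B<\log(e+S)$ and $S<S_B$, then $(1+S/B)^{\alpha-1}=O(B^5)$ is polylogarithmic, and (b) suffices.
- If $B<\log(e+S)$ and $S\ge S_B$, then (a) suffices.

Finally, $\mathfrak M_1\ge\mathfrak M_2$, and the values of $G$ for $B=1$ and $B=2$ differ by at most a factor of four. ∎

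### 7.2 Proof of Lemma 3

Write $\ell=\ell(x)$, $\pi=\pi(x)$, $\pi'=\pi(x')$ and $D=N(x')-N(x)$. Since $N(x)=n\sum_u\frac ub\pi_u$,

$$
|D|\le nH\le\tfrac14.\tag{8}
$$

Also, $D$ is within $2\ell$ of the integer $k(x')-k(x)$. If this integer is zero, then $|D|\le2\ell$. Otherwise $2\ell\ge3/4\ge|D|$. This proves the first bound.

Put $c_n=1/(4n^2)$. If $\ell>c_n$, then (8) gives $|D|\le2n^2H\sqrt\ell$. Assume from now on that $\ell\le c_n$. Then $k(x)=k(x')=:k$. Sort both vectors increasingly. Their first $n-k$ entries lie in $[0,c_n]$, and their last $k$ entries lie in $[1-c_n,1]$.

**A polynomial that does not distinguish $x$ from $x'$.** We use a sign-change argument of the kind found in [KS66]. Let $I_i$ be the open interval with endpoints $x_i$ and $x'_i$, and put

$$
\chi=\sum_i\operatorname{sign}(x_i'-x_i)\,\mathbb 1_{I_i}.
$$

Intervals with opposite signs are disjoint. Indeed, $x_i<t<x_i'$ and $x_j'<t<x_j$ would imply both $i<j$ and $j<i$. So $\chi$ has a constant nonzero sign on each connected component $U$ of $\bigcup_iI_i$. Let $n_0\le n-k$ and $n_1\le k$ be the numbers of components near $0$ and near $1$.

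By counting dimensions, there is a nonzero polynomial $\omega_0$ of degree at most $n_0+n_1$ such that

$$
\omega(t)=t^{n-k-n_0}(1-t)^{k-n_1}\omega_0(t)
$$

satisfies $\int_U\chi\omega=0$ for every $U$. Then $\omega_0$ has a root in each $U$, and these are all of its roots. After rescaling,

$$
\omega(t)=\prod_{i\le n-k}\big(t-\zeta_i(1-t)\big)\prod_{i>n-k}\big((1-t)-\zeta_it\big),
\qquad 0\le\zeta_i\le\frac{c_n}{1-c_n}\le\frac1{3n^2}.
$$

Its primitive $R(y)=\int_0^y\omega$ satisfies

$$
\sum_iR(x_i')-\sum_iR(x_i)=\int\chi\omega=0.\tag{9}
$$

**Bounding its coefficients.** Expand the product according to the set $E\subseteq[n]$ of factors in which the term containing $\zeta_i$ is chosen. The set $E$ contributes

$$
(-1)^{|E|}\Big(\prod_{i\in E}\zeta_i\Big)t^{j_E}(1-t)^{n-j_E},\qquad |j_E-j_\emptyset|\le|E|.
$$

Recall that $b=n+1$ and that

$$
\int_0^yt^j(1-t)^{n-j}\,dt=\frac{\mathbb P(\mathrm{Bin}(b,y)>j)}{b\binom nj}.
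$$

Consecutive coefficients $\binom nj$ differ by a factor of at most $n$. Hence $R(y)$ is a positive multiple of $\sum_Ec_E\,\mathbb P(\mathrm{Bin}(b,y)>j_E)$, where $c_\emptyset=1$ and $|c_E|\le(3n)^{-|E|}$. In particular,

$$
\sum_{E\ne\emptyset}|c_E|\le e^{1/3}-1\le\tfrac12 .
$$

Define

$$
r(u)=\frac{\sum_Ec_E\mathbb 1_{u>j_E}}{\sum_Ec_E}.
$$

Then $r(0)=0$, $r(b)=1$ and $|r(u)|\le3$. Equation (9) says that $\sum_ur(u)(\pi_u'-\pi_u)=0$. Therefore

$$
D=n\sum_{u=1}^{b-1}\Big(\frac ub-r(u)\Big)(\pi'_u-\pi_u).
$$

The terms $u=0$ and $u=b$ have vanished.

A coin with bias $x_i$ gives a non-constant sequence with probability at most $b\min\{x_i,1-x_i\}$. So both $\pi$ and $\pi'$ put mass at most $b\ell/n\le3\ell/2$ on $\{1,\dots,b-1\}$. By the Cauchy–Schwarz inequality,

$$
|D|\le4n\sum_{u=1}^{b-1}|\pi_u'-\pi_u|\le8nH\sqrt{3\ell/2}\le5n^2H\sqrt\ell .\qquad∎
$$

### 7.3 Proof of Lemma 5

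**The majority rule** [NY83, HS16]. Suppose a procedure has Euclidean error at most $r$ with probability at least $3/4$. Repeat it $O(\log(1/\delta))$ times. Return the output that is the center of the smallest ball containing more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta$, more than half are within $r$ of the target. The chosen ball then has radius at most $2r$ and contains one of these outputs. Its center has error at most $3r$.

**From scalars to vectors.** Let the answers have means $a_i\in\mathbb R^d$ and total variances $s_i^2$, with average $s^2$. Suppose a $\beta$-accurate scalar estimator uses $m\ge\max\{n,\beta^{-2}\}$ calls.

Make $m_0=\lceil2n\log(16n)\rceil$ calls, and let $V$ be the span of their first answers. For a fixed $i$, each such answer is within $\sqrt2s_i$ of $a_i$ with probability at least $1/(2n)$. Thus, with probability at least $15/16$,

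$$
\operatorname{dist}(a_i,V)\le\sqrt2s_i\qquad\text{for all }i.
$$

Fix such a $V$ and an orthonormal basis of it. All further calls are fresh.

Each coordinate in $V$ defines a scalar instance. Run the scalar estimator on $O(\log n)$ batches, using the same batches for all coordinates, and take coordinatewise medians. Since $\dim V\le m_0$, all coordinates meet their accuracy guarantees with probability at least $15/16$. Their average variances sum to at most $s^2$, so the squared error in $V$ is at most $\beta^2s^2$.

The projection of an answer onto $V^\perp$ has second moment at most $3s^2$. The average of $m$ such projections, one per call, has squared error at most $24s^2/m\le24\beta^2s^2$ with probability at least $7/8$.

The total error is therefore at most $5\beta s$ with probability at least $3/4$. The majority rule gives error $15\beta s$ with probability at least $1-\delta$, using $O(m\log n\log(1/\delta))$ calls. Given a bound $\bar s\ge s$, we take $\beta=\min\{1,\nu/(15\bar s)\}$.

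**Choosing the scalar estimator.** Place all queries at $w$. Put $S'=\sigma^2/\nu^2$ and $\Lambda=\log(e+S')$.

- *If $B\le n$,* use Lemma 2 with $g=h$ and $\bar s=\sigma$. This gives $m=O(n^2(1+S')^\alpha)$ and proves the second claim. When also $B\le\Lambda$, we have $m=O(\Lambda^2G(S'))$.
- *If $n<B\le\Lambda$,* use Lemma 4 on $n+1$ answers. This gives $m=\tilde O(n^5(1+S'))=\tilde O(\Lambda^4G(S'))$.
- *If $B>\Lambda$,* let $g=\lceil\Lambda/2\rceil$, so that $2g-1\le B$. Form $2g-1$ groups of $\lfloor B/(2g-1)\rfloor$ answers and average each group. These averages are independent given $I$, and we may take $\bar s^2=\sigma^2\min\{1,4\Lambda/B\}$. Since $(1+S')^{1/(2g-1)}\le e^2$, Lemma 2 gives $m=O(n^2(1+\Lambda S'/B))$.

These cases prove the first claim for every $B$. ∎

### 7.4 Proof of Corollary 8

For the upper bound, choose between Lemma 6 and (2).

For the lower bound, put $\nu=\sqrt{\mu\epsilon}$ and $Z=\tau^2/\nu^2$. First let all components be $\mathcal N(0,\sigma^2)$ in one instance and $\mathcal N(3\nu,\sigma^2)$ in the other. Both have zero heterogeneity, and $d_H^2(Q,Q')\le\min\{2,9B/(2S)\}$. Hence (6) gives $\Omega(1+S/B)$. This completes the proof when $Z<36$.

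In the reduction of Section 7.1 we have $\nabla f_i(w^*)=\bar a-a_i$. The heterogeneity is therefore at most $W^2$, where $W$ is the length of an interval containing all the $a_i$.

If $36\le Z<144n^2$, use (7) with $k=\lceil3n/\sqrt Z\rceil$. Then $W=3n\nu/k\le\tau$ and $k/n\le15/\sqrt Z$. The resulting bound is $\Omega(Z)$.

If $Z\ge144n^2$, let $S'$ be the largest number in $[0,S]$ with $144G(S')\le Z$. Build the hard pairs of Section 7.1 with $S'$ in place of $S$. Their values of $W$ are at most $12n\nu/\theta$ in part (a), $3n\nu$ for the point masses, and $2n\nu\sqrt{S'/B}$ for the Gaussians. In each case,

$$
W^2\le144G(S')\nu^2\le\tau^2 .
$$

They belong to the restricted class and give the bound $\tilde\Omega(G(S'))=\tilde\Omega(\min\{Z,G\})$. ∎
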